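\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bnu}{{\bm \nu}}
\newcommand{\sx}{\sigma_{\bx}}
\newcommand{\sy}{\sigma_{\by}}
\newcommand{\ax}{\alpha_{\bx}}
\newcommand{\ay}{\alpha_{\by}}

\begin{document}
\title{Sharp bounds for codes over large alphabets on channels with gain and offset mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
S.R. Blackburn introduced a minimum distance for codes on the Gaussian channel with unknown gain and offset. He used it to bound the word error probability of a code of length $n$ by a chi-squared tail with $n-1$ degrees of freedom, and asked how error correction trades off against rate. This paper proves the bound with $n-2$ degrees of freedom. For the maximal error probability, with $n\geq 3$ fixed and the alphabet size $q$ tending to infinity, this is shown to be best possible for every decoder. For the average error probability a different decoder achieves one degree of freedom, up to a factor depending on $n$. In the same limit, the paper finds the order of the size of a largest code of minimum distance at least $D=o(q^2)$, and gives asymptotic formulas on either side of a threshold at $D\asymp q^{-2/(n-2)}$. Above the threshold, the leading constant is an explicit multiple of the sphere packing density of $\bR^{n-2}$.
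\end{abstract}

\section{Introduction}

We first fix our notation, which follows~\cite{Blackburn}. Throughout, $n\geq 3$ is an integer and $\bo\in\bR^n$ is the all-one vector. A vector $\bx\in\bR^n$ has mean $\overline{\bx}$, and we set
\[
\zeta(\bx)=\bx-\overline{\bx}\bo,\qquad \sx=\|\zeta(\bx)\|,\qquad
\rho_{\bx,\by}=\frac{\langle\zeta(\bx),\zeta(\by)\rangle}{\sx\sy}.
\]
The last of these, the Pearson correlation coefficient, requires $\bx$ and $\by$ to be non-constant. A \emph{code} is a finite set $C\subseteq\bR^n$ of two or more non-constant vectors. It is \emph{$q$-ary} if $C\subseteq\{0,1,\ldots,q-1\}^n$.

In the channel of Immink and Weber~\cite{ImminkWeber14}, a codeword $\bx$ is received as
\[
\br=a(\bx+\bnu)+b\bo.
\]
The entries of $\bnu$ are independent normal variables of mean $0$ and variance $\sigma^2$. The gain $a>0$ and the offset $b$ are unknown. The motivating example is a block of $n$ flash memory cells, each with $q$ levels: $\bnu$ is the error made in writing, while $a$ and $b$ describe the later leakage of charge.

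Blackburn~\cite{Blackburn} maximised a likelihood over $a$ and $b$, and so arrived at the decoder that returns a codeword $\bx$ minimising
\[
\ell_\br(\bx)=\begin{cases}
\sx^2(1-\rho_{\br,\bx}^2)&\text{if }\rho_{\br,\bx}>0,\\
\sx^2&\text{otherwise.}
\end{cases}
\]
We call this \emph{Blackburn's decoder}. He also introduced the squared distance
\begin{equation}
\label{eqn:delta}
\delta'(\bx,\by)=\begin{cases}
\sx^2\sy^2(1-\rho_{\bx,\by}^2)/\sigma_{\bx+\by}^2&\text{if }\rho_{\bx,\by}>-\min\{\sx/\sy,\sy/\sx\},\\
\min\{\sx^2,\sy^2\}&\text{otherwise.}
\end{cases}
\end{equation}
The \emph{minimum distance} of a code is the least value of $\delta'$ on a pair of distinct codewords. When this is at least $D$, he proved~\cite[Theorem~4]{Blackburn} that his decoder fails with probability at most
\begin{equation}
\label{eqn:old}
\Pr\bigl(\chi^2(n-1)\geq D/\sigma^2\bigr).
\end{equation}
He ended by asking how the error correcting capacity of a code interacts with the best possible rate, and proposed $\delta'$ as a tool for this.

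The noiseless case of his question was settled by Weber, Immink and Blackburn~\cite{Pearson}. They found the size $P_{q,n}$ of a largest $q$-ary \emph{Pearson code}, which in our terms is a code of positive minimum distance. Later work has treated decoding when the gain or offset is restricted~\cite{WeberImmink18}, binary codes for an unknown offset~\cite{WeberBu20}, and detection by clustering~\cite{ImminkCai}. We know of no improvement to~\eqref{eqn:old}, and of no asymptotic formula for the size of an optimal code with a prescribed value of $\delta'$.

This paper determines how far~\eqref{eqn:old} can be improved. We show that $n-1$ may be replaced by $n-2$. We then construct $q$-ary codes of any fixed length on which, as $q\to\infty$, no decoder at all has a smaller maximal error probability than the new bound allows. These codes are asymptotically perfect: the regions used by a bounded distance decoder fill almost the whole space. The average error probability behaves differently. Blackburn's decoder still needs $n-2$ degrees of freedom, but another decoder needs only one, at the cost of a factor depending on $n$.

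We also address the question about rate, for fixed $n$ and $q\to\infty$. Almost all of an optimal Pearson code can be kept when $D=o(q^{-2/(n-2)})$. When $D$ is of larger order than this, but $D=o(q^2)$, finding the asymptotic size of an optimal code is equivalent to finding the sphere packing density of $\bR^{n-2}$.

Our upper bounds on error probability hold for all codes. The sharpness results use large or real alphabets, and we do not claim them for a fixed $q$.

Section~\ref{sec:preliminaries} describes codes as packings of spherical caps and proves two lemmas. Sections~\ref{sec:max} and~\ref{sec:average} deal with the maximal and average error probabilities, and Section~\ref{sec:size} with the size of an optimal code. Section~\ref{sec:comments} discusses our hypotheses and lists what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

We write $m=n-2$. Implied constants depend only on $n$. A \emph{decoder} is a measurable, possibly randomised, rule that produces a codeword from $\br$. It may depend on $C$ and $\sigma$, but not on $a$ or $b$. The error probability of a codeword $\bx$ is the supremum over $a$ and $b$ of the probability of failure when $\bx$ is sent. The \emph{maximal} and \emph{average error probabilities} are the maximum and the mean of this quantity over $\bx\in C$.

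Let $Z=\zeta(\bR^n)$, a space of dimension $m+1$. Let $S$ be its unit sphere, with surface measure $\mu$ and angular distance $\angle$. The \emph{direction} of a non-constant vector $\bx$ is $\bx^*=\zeta(\bx)/\sx\in S$. Caps in $S$ are open, and their radii are angles. A cap of radius $\alpha\leq\pi$ has measure $\Theta(\alpha^m)$.

For $D>0$, define
\[
K_D(\bx)=\{\bu\in S:\ell_\bu(\bx)<D\}.
\]
If $\sx^2<D$ this is all of $S$. Otherwise it is the cap with centre $\bx^*$ and radius
\[
\ax=\arcsin(\sqrt D/\sx).
\]
We use two results from~\cite[Lemmas~2 and~3]{Blackburn}. Firstly, $\ell_\br(\bx)$ is the squared distance from $\zeta(\bx)$ to the ray through $\br^*$. Secondly,
\begin{equation}
\label{eqn:caps}
\delta'(\bx,\by)\geq D\quad\text{if and only if}\quad K_D(\bx)\cap K_D(\by)=\emptyset.
\end{equation}
So a code of minimum distance at least $D$ is a packing of $S$ by caps, whose radii need not be equal.

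When $\bx$ is sent we have $\br^*=(\bx+\bnu)^*$, so the distribution $P_\bx$ of $\br^*$ does not depend on $a$ or $b$. In polar coordinates, we see that $P_\bx$ has density
\begin{equation}
\label{eqn:density}
f_\bx(\bu)=(2\pi)^{-(m+1)/2}\int_0^\infty t^m\exp\bigl(-\tfrac12\|t\bu-\zeta(\bx)/\sigma\|^2\bigr)\,dt.
\end{equation}
This is a decreasing function of $\angle(\bu,\bx^*)$.

Let $X$ be the length of a standard normal vector in $\bR^m$, and let $Y$ be an independent standard normal variable. We write
\[
s=\sqrt D/\sigma,\qquad G(t)=\Pr(X\geq t),\qquad Q(t)=\Pr(Y\geq t).
\]
Thus $G(s)=\Pr(\chi^2(n-2)\geq D/\sigma^2)$ and $2Q(s)=\Pr(\chi^2(1)\geq D/\sigma^2)$.

\begin{lemma}
\label{lem:noise}
For every non-constant $\bx$ we have $P_\bx(S\setminus K_D(\bx))\leq G(s)$. If $\sx^2\geq D$, then
\[
P_\bx(S\setminus K_D(\bx))=\Pr(X\cos\ax+Y\sin\ax\geq s).
\]
\end{lemma}
\begin{proof}
There is nothing to prove if $\sx^2<D$. Otherwise write
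\[
\zeta(\bx+\bnu)=(\sx-\sigma Y)\bx^*+\sigma\bw,
\]
where $\bw$ is a standard normal vector in the orthogonal complement of $\bx^*$ in $Z$, and put $X=\|\bw\|$. The angle between $\zeta(\bx+\bnu)$ and $\bx^*$ is less than $\ax$ exactly when $\sigma X\cos\ax<(\sx-\sigma Y)\sin\ax$. As $\sx\sin\ax=\sqrt D$, this gives the formula.

Now let $\bw'$ be an independent copy of $\bw$. The pair $(\|\bw\|,\langle\bw',\bw/\|\bw\|\rangle)$ has the same distribution as $(X,Y)$. So $X\cos\ax+Y\sin\ax$ has the same distribution as the left hand side of the inequality
\[
\bigl\langle \bw\cos\ax+\bw'\sin\ax,\ \bw/\|\bw\|\bigr\rangle\leq\|\bw\cos\ax+\bw'\sin\ax\|.
\]
The right hand side is distributed as $X$, and the bound follows.
\end{proof}

The \emph{range} of a vector $\bv$ is $\omega(\bv)=\max_iv_i-\min_iv_i$. This is a norm on $Z$, and
\begin{equation}
\label{eqn:range}
2\sigma_\bv/\sqrt n\leq\omega(\bv)=\omega(\zeta(\bv))\leq\sqrt2\,\sigma_\bv.
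\end{equation}
An integer vector of range less than $q$ can be made $q$-ary by adding a multiple of $\bo$, and this does not change its cap.

The next lemma allows us to place the cap of an integer vector close to most points of $S$. Estimates of this type are known from the study of the periodic Lorentz gas~\cite{BGW}. We derive ours from Khinchine's flatness theorem (see~\cite{KannanLovasz}): if a convex body contains no point of a lattice $\Lambda$ of full rank, then there is a non-zero $\bh$ in the dual lattice such that $\langle\bh,\cdot\rangle$ varies by at most $w$ on the body, where $w$ depends only on the dimension.

\begin{lemma}
\label{lem:integer}
Let $0<\eta\leq1/10$, $D>0$ and $L\geq\sqrt D$. There is a set $E\subseteq S$ with $\mu(E)=O(\eta^{-m-1}L^{-1}D^{-m/2})$ such that, for all $\bu\in S\setminus E$ and $T\geq L$, some $\bx\in\bZ^n$ satisfies
\[
\|\zeta(\bx)-T\bu\|\leq2\eta T\quad\text{and}\quad\angle(\bx^*,\bu)\leq2\eta\sqrt D/T.
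\]
\end{lemma}
\begin{proof}
The set $\Lambda=\zeta(\bZ^n)$ is a lattice of rank $m+1$ in $Z$. Let $E$ consist of those $\bu\in S$ for which
\[
\eta L|\langle\bh,\bu\rangle|+2\eta\sqrt D\,\|\bh\|\leq w
\]
for some non-zero $\bh$ in the dual lattice. Each $\bh$ contributes measure $O(1/(\eta L\|\bh\|))$, and contributes nothing unless $\|\bh\|\leq B=w/(2\eta\sqrt D)$. The sum of $1/\|\bh\|$ over these vectors is $O(B^m)$, as $m\geq1$. This bounds $\mu(E)$.

Let $\bu\notin E$, and consider the points of $Z$ within distance $\eta\sqrt D$ of the segment $\{t\bu:T\leq t\leq T+\eta L\}$. By the flatness theorem, one of them is a point $\zeta(\bx)$ of $\Lambda$. Its distance from $T\bu$ is at most $\eta L+\eta\sqrt D\leq2\eta T$, and its angle with $\bu$ is at most $\arcsin(\eta\sqrt D/T)\leq2\eta\sqrt D/T$.
\end{proof}

\section{The maximal error probability}
\label{sec:max}

Our aim in this section is the following sharp form of~\eqref{eqn:old}.

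\begin{theorem}
\label{thm:max}
Let $n\geq3$ and $D>0$.
\begin{enumerate}
\item[(a)] On every code of minimum distance at least $D$, Blackburn's decoder has maximal error probability at most
\[
\Pr\bigl(\chi^2(n-2)\geq D/\sigma^2\bigr).
\]
\item[(b)] There is a constant $c>0$, depending only on $n$, with the following property. Whenever $q$ is sufficiently large in terms of $n$ and $D$, there is a $q$-ary code of minimum distance at least $D$ on which, for every $\sigma>0$, every decoder has maximal error probability at least
\[
(1-q^{-c})\Pr\bigl(\chi^2(n-2)\geq(1+q^{-c})D/\sigma^2\bigr).
\]
\end{enumerate}
\end{theorem}

We need two lemmas for part~(b). The first constructs the code. Greedy packings by balls of decreasing size are a classical way to fill a region; see Boyd~\cite{Boyd}. Here both the centre and the radius of each cap must come from a $q$-ary word.

\begin{lemma}
\label{lem:perfect}
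There is a constant $c_0>0$, depending only on $n$, such that the following holds when $q$ is sufficiently large in terms of $n$ and $D$. There is a $q$-ary code whose caps $K_D(\bx)$ are disjoint, have radius at most $q^{-c_0}$, and have total measure at least $(1-q^{-c_0})\mu(S)$.
\end{lemma}
\begin{proof}
Put $T_j=2^j\sqrt q$ and $\beta_j=\sqrt D/T_j$, and let $J$ be the largest integer with $T_J\leq q/2$. Say that a $q$-ary word $\bx$ has \emph{level} $j$ if $0.8\,T_j\leq\sx\leq1.2\,T_j$. Such a word has $\beta_j/2\leq\ax\leq2\beta_j$. Start with the empty set. For $j=0,1,\ldots,J$ in turn, add words of level $j$, keeping all the caps disjoint, until no more can be added. Let $A_j$ be the total measure of the caps added at stage $j$, and let $U_j$ be the measure left uncovered after this stage.

Apply Lemma~\ref{lem:integer} with $\eta=1/10$ and $L=T=T_j$. For large $q$ the exceptional set $E_j$ has measure at most $2^{-j}$, for all $j$. Let $\bu\notin E_j$ be uncovered after stage $j$, and let $\by$ be the integer vector given by the lemma. By~\eqref{eqn:range} we have $\omega(\by)\leq1.2\sqrt2\,T_j<q$, so we may take $\by$ to be a word of level $j$. All of $K_D(\by)$ lies within angle $3\beta_j$ of $\bu$. Since stage $j$ has ended, $K_D(\by)$ meets the cap of a chosen word $\bx$ (possibly $\by$ itself) of some level $k\leq j$. Hence
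\[
\ax\leq\angle(\bu,\bx^*)\leq\ax+3\beta_j.
\]
As $\beta_j=2^{k-j}\beta_k\leq2^{k-j+1}\ax$, the set of points satisfying these inequalities has measure $O(\ax^{m-1}\beta_j)=O(2^{k-j}\mu(K_D(\bx)))$. Summing over $\bx$ and adding $\mu(E_j)$, we find a constant $B$, depending only on $n$, with
\[
U_j\leq BV_j,\quad\text{where}\quad V_j=2^{-j}+\sum_{k=0}^j2^{k-j}A_k.
\]
For $j\geq1$ we have $U_j=U_{j-1}-A_j$ and $V_j=V_{j-1}/2+A_j$. Therefore
\[
U_j+V_j=U_{j-1}+\tfrac12V_{j-1}\leq\Bigl(1-\frac1{2B+2}\Bigr)(U_{j-1}+V_{j-1}).
\]
Now $U_0+V_0=\mu(S)+1$ and $J\geq\frac12\log_2q-2$. So $U_J=O(q^{-c_1})$ for some $c_1>0$ depending only on $n$. Every cap has radius at most $2\sqrt{D/q}$, so any positive $c_0<\min\{c_1,1/2\}$ will do.
\end{proof}

The second lemma is an instance of the Hunt--Stein argument in statistics~\cite[Chapter~8]{LehmannRomano}.

\begin{lemma}
\label{lem:invariant}
Suppose that a decoder has maximal error probability $p$, and let $\gamma>0$. Then some randomised decoder that uses only $\br^*$ has maximal error probability at most $p+\gamma$.
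\end{lemma}
\begin{proof}
Choose $A$ and $B$ independently, with $\log A$ uniform on $[-L,0]$ and $B$ uniform on $[0,L]$. The new decoder applies the old one to $A\br^*+B\bo$.

Suppose that $\bx$ is sent, and condition on $\by=\bx+\bnu$. Then
\[
A\br^*+B\bo=A'\by+B'\bo,\quad\text{where }A'=A/\sy\text{ and }B'=B-A\overline{\by}/\sy.
\]
Since $A\leq1$, the total variation distance between $(A',B')$ and $(A,B)$ is at most
\[
\min\bigl\{1,\ (|\log\sy|+|\overline{\by}|/\sy)/L\bigr\}.
\]
By dominated convergence, the expectation of this bound tends to $0$ as $L\to\infty$. The old decoder fails on $A\by+B\bo$ with probability at most $p$. As the code is finite, a large enough $L$ serves for every $\bx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
If $\br^*\in K_D(\bx)$, then~\eqref{eqn:caps} gives $\ell_\br(\bx)<D\leq\ell_\br(\by)$ for every other codeword $\by$. So part~(a) follows from Lemma~\ref{lem:noise}.

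For part~(b) we adapt Shannon's cone packing argument~\cite{Shannon} to caps of unequal size. Take the code $C$ of Lemma~\ref{lem:perfect}, and put $\epsilon=q^{-c_0}$ and $\lambda=1/(1-\epsilon)$. By Lemma~\ref{lem:invariant}, it is enough to treat a decoder that uses only $\br^*$. Let $\psi_\bx(\bu)$ be the probability that it returns $\bx$ when $\br^*=\bu$. Then
\[
\sum_{\bx\in C}\int_S\psi_\bx\,d\mu=\mu(S)\leq\lambda\sum_{\bx\in C}\mu(K_D(\bx)),
\]
so we may fix a codeword $\bx$ with $\int\psi_\bx\,d\mu\leq\lambda\mu(K_D(\bx))$.

The cap $K'=K_{\lambda^2D}(\bx)$ has radius $\alpha$, where $\sin\alpha=\lambda\sin\ax\leq2\epsilon$. The measure of a cap of radius $\arcsin t$ is proportional to $\int_0^tv^{m-1}(1-v^2)^{-1/2}\,dv$, and the integrand is increasing. Hence
\[
\mu(K')\geq\lambda\mu(K_D(\bx))\geq\int_S\psi_\bx\,d\mu.
\]
We have $0\leq\psi_\bx\leq1$, and $f_\bx$ is at least as large at each point of $K'$ as at any point outside. It follows that $\int\psi_\bx f_\bx\,d\mu\leq P_\bx(K')$. By Lemma~\ref{lem:noise}, the error probability of $\bx$ is therefore at least
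\[
\Pr(X\cos\alpha+Y\sin\alpha\geq\lambda s).
\]

Put $\tau=\epsilon^{1/3}$ and $\lambda'=\lambda/(1-4\tau)$. If $Y\geq-1/\tau$ and $X\geq\max\{\tau,\lambda's\}$, then
\[
X\cos\alpha+Y\sin\alpha\geq(1-2\epsilon)X-2\tau^2\geq(1-4\tau)X\geq\lambda s.
\]
These conditions on $X$ and $Y$ hold with probability at least
\[
Q(-1/\tau)\,G(\tau)\,G(\lambda's)=(1-O(\tau))\,G(\lambda's).
\]
Since $\lambda'=1+O(\tau)$, the theorem follows with $c=c_0/4$.
\end{proof}

\section{The average error probability}
\label{sec:average}

In the codes of Lemma~\ref{lem:perfect}, each large cap is hemmed in by many smaller ones. A typical cap cannot be in this position, and the next theorem exploits this.

\begin{theorem}
\label{thm:average}
Let $n\geq3$ and $D>0$.
\begin{enumerate}
\item[(a)] Every code of minimum distance at least $D$ has a decoder whose average error probability is at most $k_nQ(\sqrt D/\sigma)$ for all $\sigma>0$, where $k_n$ depends only on $n$.
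\item[(b)] There is a code in $\bR^n$ of minimum distance $D$ on which every decoder has average error probability at least $Q(\sqrt D/\sigma)$.
\item[(c)] For each $\sigma>0$, the supremum of the average error probability of Blackburn's decoder, over all codes in $\bR^n$ of minimum distance at least $D$, is $\Pr(\chi^2(n-2)\geq D/\sigma^2)$.
\end{enumerate}
\end{theorem}

For $s\geq1$ we have $G(s)/Q(s)=\Theta(s^{n-3})$. So when $n\geq4$, Blackburn's decoder can be worse than the best decoder by an unbounded factor. In proving~(a) we charge each pair of caps to the smaller one, a device familiar from the study of average kissing numbers~\cite{KuperbergSchramm}.

\begin{proof}
List the codewords in non-decreasing order of $\ax$, and write $\bx\prec\by$ if $\bx$ comes before $\by$. For such a pair, the cones over $K_D(\bx)$ and $K_D(\by)$ are open, convex and disjoint. So some open hemisphere $H_{\bx\by}$ contains $K_D(\bx)$ and misses $K_D(\by)$. The two cones contain the open balls of radius $\sqrt D$ about $\zeta(\bx)$ and $\zeta(\by)$ respectively, and so
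\begin{equation}
\label{eqn:pair}
P_\bx(S\setminus H_{\bx\by})\leq Q(s)\quad\text{and}\quad P_\by(H_{\bx\by})\leq Q(s).
\end{equation}

Call $\by$ a \emph{neighbour} of $\bx$ if $\bx\prec\by$ and either $\ay>\pi/6$ or $\angle(\bx^*,\by^*)<5\ax+\ay$. Only $O(1)$ codewords have $\ay>\pi/6$, since their caps are disjoint. In the second case $K_D(\by)$ contains a cap of radius $\ax$ lying within angle $7\ax$ of $\bx^*$, and there is room for only $O(1)$ disjoint caps of this kind. So each codeword has $O(1)$ neighbours. Define
\[
W_\bx=K_{4D}(\bx)\cap\bigcap_{\by\text{ a neighbour of }\bx}H_{\bx\by}.
\]
Our decoder returns the first codeword $\bx$ with $\br^*\in W_\bx$, and any fixed codeword if there is none. The sum of the error probabilities of all the codewords is at most
\[
\sum_{\bx\in C}\Bigl(P_\bx(S\setminus W_\bx)+\sum_{\by\succ\bx}P_\by(W_\bx)\Bigr).
\]
To prove~(a) we may assume that $s\geq1$, by taking $k_n\geq1/Q(1)$. It suffices to show that each bracket is $O(Q(s))$.

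Fix $\bx$. By Lemma~\ref{lem:noise} and~\eqref{eqn:pair},
\[
P_\bx(S\setminus W_\bx)\leq G(2s)+O(Q(s))=O(Q(s)).
\]
By~\eqref{eqn:pair} again, the neighbours of $\bx$ contribute $O(Q(s))$ to the inner sum. Let $F$ be the set of the remaining codewords $\by\succ\bx$, and suppose that $F$ is not empty. Then $\ax\leq\pi/6$, so $K_{4D}(\bx)$ is a cap of radius $\arcsin(2\sin\ax)<4\ax$. Let $\bu\in W_\bx$ and $\by\in F$. The angular gap $g=\angle(\bu,\by^*)-\ay$ between $\bu$ and $K_D(\by)$ satisfies $\ax\leq g\leq\pi$.

We now bound $f_\by(\bu)$. Let $t_0\bu$ be the point nearest to $\zeta(\by)/\sigma$ on the closed ray through $\bu$. Then $0\leq t_0\leq\sy/\sigma=s/\sin\ay$, and for $t\geq0$ we have
\[
\|t\bu-\zeta(\by)/\sigma\|^2\geq\ell_\bu(\by)/\sigma^2+(t-t_0)^2.
\]
So~\eqref{eqn:density} gives $f_\by(\bu)=O\bigl((s/\ay)^m\exp(-\ell_\bu(\by)/(2\sigma^2))\bigr)$. As a function of $g$ on $[0,\pi]$, the expression $\sin(\min\{\ay+g,\pi/2\})-\sin\ay$ is concave, vanishes at $0$, and is at least $1/2$ at $\pi$. It is therefore at least $g/(2\pi)$, and
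\[
\frac{\ell_\bu(\by)}{D}=\frac{\sin^2(\min\{\ay+g,\pi/2\})}{\sin^2\ay}\geq1+\frac{g}{\pi\ay}.
\]
Hence $f_\by(\bu)=O((s/\ay)^me^{-s^2/2}e^{-z})$, where $z=s^2g/(2\pi\ay)$. Now $e^{-z}$ is both $O(z^{-m})$ and $O(z^{-2m})$. Also $s^{-m}e^{-s^2/2}=O(Q(s))$, as $s\geq1$. We deduce that
\[
f_\by(\bu)=O\bigl(Q(s)\min\{g,\ay\}^mg^{-2m}\bigr).
\]
The cap $K_D(\by)$ contains a cap of radius $\min\{g,\ay\}$ lying within angle $3g$ of $\bu$. So
\[
f_\by(\bu)=O\Bigl(Q(s)\int_{K_D(\by)}\angle(\bu,\bv)^{-2m}\,d\mu(\bv)\Bigr).
\]
The caps $K_D(\by)$ with $\by\in F$ are disjoint, and are at angle at least $\ax$ from $\bu$. Therefore
\[
\sum_{\by\in F}f_\by(\bu)=O\Bigl(Q(s)\int_{\ax}^\infty\theta^{-2m}\theta^{m-1}\,d\theta\Bigr)=O(Q(s)\ax^{-m}).
\]
Integrating over $W_\bx$, which has measure $O(\ax^m)$, completes the proof of~(a).

For~(b), take $C=\{\bx,-\bx\}$ with $\bx\in Z$ and $\sx^2=D$. The codewords are at Euclidean distance $2\sqrt D$, so the average error probability is at least $Q(s)$ even if it is known that $a=1$ and $b=0$.

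The upper bound in~(c) is Theorem~\ref{thm:max}(a). For the lower bound, take $\bx$ as in~(b). Then $K_D(\bx)$ is a hemisphere, and $\ell_\br(\bx)\leq D$ for all $\br$. Choose distinct points $\bu_1,\ldots,\bu_N$ in the opposite open hemisphere. For large $T$ the code $\{\bx,T\bu_1,\ldots,T\bu_N\}$ has minimum distance at least $D$, by~\eqref{eqn:caps}. When $T\bu_i$ is sent, Blackburn's decoder fails if $\ell_\br(T\bu_i)>D$. By Lemma~\ref{lem:noise}, the probability of this event tends to $G(s)$ as $T\to\infty$. Letting $N\to\infty$ gives~(c).
\end{proof}

\section{The size of an optimal code}
\label{sec:size}

Let $M(n,q,D)$ be the largest number of non-constant $q$-ary words of length $n$ such that $\delta'(\bx,\by)\geq D$ for every two of them. Let $\Delta_m$ be the greatest density of a packing of $\bR^m$ by equal balls, let $\kappa_m$ be the volume of the unit ball in $\bR^m$, and define
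\[
I_n=\frac1{\kappa_{n-2}}\int_S\omega(\bu)^{-(n-2)}\,d\mu(\bu).
\]

\begin{theorem}
\label{thm:size}
Fix $n\geq3$. Let $q\to\infty$, and let $D=D(q)>0$ satisfy $D=o(q^2)$.
\begin{enumerate}
\item[(a)] If $Dq^{2/(n-2)}\to\infty$, then $M(n,q,D)\sim\Delta_{n-2}\,I_n\,(q/\sqrt D)^{n-2}$.
\item[(b)] If $Dq^{2/(n-2)}\to0$, then $M(n,q,D)\sim P_{q,n}$.
\item[(c)] In all cases, the ratio of $M(n,q,D)$ to $\min\{q^{n-1},(q/\sqrt D)^{n-2}\}$ is bounded away from $0$ and $\infty$.
\end{enumerate}
\end{theorem}

For fixed $n$, the redundancy $n-\log_q|C|$ of an optimal Pearson code tends to $1$. By part~(a), any fixed positive minimum distance raises the limit to $2$. The density $\Delta_m$ is known for $m=1,2,3,8,24$ (see~\cite{Hales,Viazovska,CKMRV} for the last three), so the constant in~(a) is explicit for $n=3,4,5,10,26$. For example, $\Delta_1=1$ and
\[
I_3=\frac62\int_{-\pi/6}^{\pi/6}\frac{d\theta}{\sqrt2\cos\theta}=\frac{3\ln3}{\sqrt2}.
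\]

We begin with a routine localisation argument. Let $N(\epsilon)$ be the largest size of a set $U\subseteq S$ such that the caps with centre $\bu$ and radius $\epsilon\omega(\bu)$, for $\bu\in U$, are disjoint.

\begin{lemma}
\label{lem:packing}
As $\epsilon\to0$, we have $\epsilon^mN(\epsilon)\to\Delta_mI_n$.
\end{lemma}
\begin{proof}
Let $\Omega\subseteq\bR^m$ be Jordan measurable. As $t\to0$, the largest number of points of $\Omega$ at mutual distances at least $2t$ is
\begin{equation}
\label{eqn:flat}
(\Delta_m\operatorname{vol}(\Omega)+o(1))/(\kappa_mt^m).
\end{equation}
For a cube this is the definition of $\Delta_m$. The general case follows by approximating $\Omega$ from inside and outside by unions of cubes.

Fix a small $\eta>0$. Use finitely many hyperplanes through the origin to cut $S$ into small pieces $S_i$. We may arrange that, on each $S_i$, the function $\omega$ is within a factor $1+\eta$ of a constant $\omega_i$, and that projection to a tangent space changes distances by a factor of at most $1+\eta$. By~\eqref{eqn:flat}, when $\epsilon$ is small the largest admissible subset of $S_i$ has size
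\[
(1+O(\eta))\,\Delta_m\mu(S_i)/(\kappa_m\epsilon^m\omega_i^m).
\]
Summing over $i$ bounds $N(\epsilon)$ from above. For a lower bound, replace each $S_i$ by a compact Jordan measurable subset of its interior, of measure at least $(1-\eta)\mu(S_i)$. These subsets are at positive distances from each other, so for small $\epsilon$ a union of admissible sets, one from each, is admissible. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We start with~(a), where $qD^{m/2}\to\infty$. Put $\epsilon=\sqrt D/q$, so that $\epsilon\to0$. A $q$-ary word has $\sx\omega(\bx^*)=\omega(\bx)<q$, and hence $\ax\geq\sqrt D/\sx>\epsilon\omega(\bx^*)$. So $M(n,q,D)\leq N(\epsilon)$, and Lemma~\ref{lem:packing} gives the upper bound.

For the lower bound, fix $\eta$ with $0<\eta\leq1/(10n)$. Apply Lemma~\ref{lem:integer} with $L=q/2$. Our hypothesis implies that $\mu(E)\to0$. For $\bv\in S\setminus E$, put $T=q/((1+n\eta)\omega(\bv))$. Then $T\geq L$, so the lemma gives an integer vector $\bx$. By~\eqref{eqn:range},
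\[
\omega(\bx)\leq T\omega(\bv)+2\sqrt2\,\eta T\leq(1+\sqrt{2n}\,\eta)T\omega(\bv)<q,
\]
so we may take $\bx$ to be $q$-ary. For large $q$, the cap $K_D(\bx)$ lies in the cap about $\bv$ of radius
\begin{equation}
\label{eqn:radius}
\frac{2\eta\sqrt D}{T}+\arcsin\frac{\sqrt D}{(1-2\eta)T}\leq(1+5\eta)(1+n\eta)\,\epsilon\omega(\bv).
\end{equation}

Put $\lambda=(1+\eta)(1+5\eta)(1+n\eta)$, and let $U$ be a set attaining $N(\lambda\epsilon)$. We rotate $U$ slightly so that most of it avoids $E$. There is a neighbourhood of the identity in the rotation group of $Z$, depending only on $n$ and $\eta$, whose members $R$ satisfy $\omega(R\bu)\leq(1+\eta)\omega(\bu)$ for all $\bu\in S$. Let $h>0$ be its normalised Haar measure, and choose $R$ uniformly from it. For each $\bu$,
\[
\Pr(R\bu\in E)\leq\frac{\mu(E)}{h\mu(S)}\to0.
\]
So for some such $R$, all but $o(|U|)$ of the points $R\bu$ with $\bu\in U$ lie outside $E$. By~\eqref{eqn:radius}, each of these points gives a $q$-ary word whose cap lies in the cap about $R\bu$ of radius $\lambda\epsilon\omega(\bu)$. The latter caps are disjoint. Hence $M(n,q,D)\geq(1-o(1))N(\lambda\epsilon)$. Applying Lemma~\ref{lem:packing} and letting $\eta\to0$ proves~(a).

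We turn to~(b), where $qD^{m/2}\to0$. Let $\mathcal P$ be the set of non-zero $q$-ary words whose entries have minimum $0$ and greatest common divisor $1$. This is a Pearson code of maximum size~\cite[Theorem~1]{Pearson}, so $M(n,q,D)\leq|\mathcal P|=P_{q,n}$. Moreover $P_{q,n}=\Theta(q^{m+1})$, since every word of $\mathcal P$ has a zero entry and a positive proportion of pairs of integers are coprime. Call $\bx\in\mathcal P$ \emph{bad} if $\delta'(\bx,\by)<D$ for some other $\by\in\mathcal P$. It suffices to show that there are $o(q^{m+1})$ bad words, since we may then delete them.

Let $\bx$ and $\by$ be such a pair. For large $q$ we have $D<1/2\leq\min\{\sx^2,\sy^2\}$, so the first case of~\eqref{eqn:delta} applies. In particular $\rho_{\bx,\by}>-1$. Also $\rho_{\bx,\by}<1$, because $\mathcal P$ is a Pearson code. So $\bx$, $\by$ and $\bo$ are linearly independent. The parallelogram spanned by $\zeta(\bx)$ and $\zeta(\by)$ has area
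\[
\sx\sy\sqrt{1-\rho_{\bx,\by}^2}<\sqrt D\,\sigma_{\bx+\by}\leq q\sqrt{nD}.
\]
Choose positions $i$ and $j$ such that $x_i=0$ and $k=x_j$ is the largest entry of $\bx$. Put $l=y_j-y_i$. For each of the other $m$ positions $t$, define the integer
\[
d_t=lx_t-k(y_t-y_i).
\]
By linear independence, the $d_t$ are not all zero. Write $\be_1,\ldots,\be_n$ for the standard basis. Then $d_t$ is the determinant of the matrix of inner products of $\zeta(\bx),\zeta(\by)$ with $\be_t-\be_i,\be_j-\be_i$. Its absolute value is at most the product of the areas spanned by these two pairs, and so $|d_t|\leq B$, where $B=2q\sqrt{nD}$.

Fix $i$, $j$, $k$ and $l$, and let $g=\gcd(k,l)$. The vector $(d_t)$ is non-zero and its entries are multiples of $g$. So there are no possibilities for it if $g>B$, and at most $(3B/g)^m$ otherwise. Given $d_t$, the congruence $lx_t\equiv d_t\pmod k$ has at most $2g$ solutions with $0\leq x_t\leq k$. This leaves at most $(6B)^m$ choices for $\bx$. There are at most $2n^2q^2$ choices for $(i,j,k,l)$. So the number of bad words is
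\[
O(q^2B^m)=O(q^{m+1}\cdot qD^{m/2})=o(q^{m+1}),
\]
which proves~(b).

Finally, suppose that the ratio in~(c) tends to $0$ or $\infty$ along a sequence of values of $q$. The proof of~(a) applies along any subsequence, so $qD^{m/2}$ must be bounded on our sequence. The minimum in~(c) then has order $q^{m+1}$. As $M(n,q,D)\leq P_{q,n}$, we must have $M(n,q,D)=o(q^{m+1})$. Choose $D'\geq D$ such that $qD'^{m/2}$ tends to infinity, slowly enough that $D'=o(q^2)$ and $M(n,q,D)=o((q/\sqrt{D'})^m)$. Since $M(n,q,D')\leq M(n,q,D)$, this contradicts~(a).
\end{proof}

\section{Comments}
\label{sec:comments}

\subsection{The role of the unknown gain}
Suppose that $a$ and $b$ are known, and that the codewords are at Euclidean distance at least $2\sqrt D$ from each other. If $\|\bnu\|<2\sqrt D$, then only the $O(1)$ codewords within distance $4\sqrt D$ of the transmitted word can be preferred to it by a nearest neighbour decoder. So the maximal error probability is $O(Q(s))$. The same argument works in $Z$, with distances measured there, when only the offset is unknown. Theorem~\ref{thm:max}(b) shows that no such bound holds for $\delta'$ when the gain is unknown and $n\geq4$. The reason is that codewords of very different norms can then be confused.

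\subsection{Why must the alphabet grow?}
Deciding between each pair of codewords by means of $H_{\bx\by}$, and using~\eqref{eqn:pair}, gives a decoder for any $q$-ary code with maximal error probability at most $q^nQ(s)$. Fix $n\geq4$ and $D$. To force an error probability of order $G(s)$, the alphabet size must therefore be at least a positive power of $s$. Theorem~\ref{thm:max}(b) shows that a power of $s$ is also enough, since its lower bound is $(1-o(1))G(s)$ when $s^2=o(q^c)$.

\subsection{Why is the length fixed?}
For long codes, the question about rate reduces to the classical one by means of Immink's balance and energy constraints~\cite{Immink13}. The ray through $\zeta(\bx+\by)/2$ shows that $\delta'(\bx,\by)\leq\|\bx-\by\|^2/4$. By~\eqref{eqn:delta}, equality holds when $\overline\bx=\overline\by$ and $\sx=\sy$. The pair $(\sum x_i,\sum x_i^2)$ takes at most $n^2q^3$ values. So if $A$ is the largest number of non-constant $q$-ary words at mutual Euclidean distances at least $2\sqrt D$, then
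\[
A/(n^2q^3)\leq M(n,q,D)\leq A.
\]
The rates $n^{-1}\log_qA$ and $n^{-1}\log_qM(n,q,D)$ thus differ by at most $(3+2\log_2n)/n$, for all $q$ and $D$. A loss of rate due to mismatch can persist only when the length is bounded.

\subsection{Future work}
When $D$ has order exactly $q^{-2/(n-2)}$ we have found only the order of $M(n,q,D)$, and it would be good to have the leading constant. The best value of $k_n$ in Theorem~\ref{thm:average} is also open, as is the best bound on the maximal error probability in terms of $\delta'$ when $q$ is fixed.

\end{document}
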